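# How Much Circularity Can Belief Propagation Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief Propagation (BP) is exact on trees because each node subtracts, from what it tells a neighbor, what that neighbor told it. Circular Belief Propagation (CBP) multiplies the subtracted term by a factor $\alpha$. We ask how close to 1 this factor must be for inference on a tree to remain stable. For every Ising tree we characterize the largest tolerable error exactly. It lies between $1/\Lambda$ and about $2/\Lambda$, where $\Lambda$ is the top eigenvalue of the spin covariance matrix. No choice of signs for the errors gains more than a factor polynomial in the degree and the depth. As a result, BP is robust to circularity below the Kesten–Stigum threshold. Above it, arbitrarily small errors destabilize large trees, whatever the damping. For uniform parameters we also find the exact convergence region of CBP on trees of bounded degree.

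## 1 Introduction

Hierarchical models are central to many accounts of perception and reasoning. When such a model is a tree, Belief Propagation (Pearl, 1988) computes its marginals exactly. The algorithm relies on one cancellation: the message $M_{j\to i}$ is removed from the belief of node $i$ before $i$ replies to $j$. Circular Belief Propagation removes $\alpha_{ij}M_{j\to i}$ instead. Jardri and Denève (2013) introduced this change to model a brain in which inhibition does not match excitation. Bouttier, Jardri and Denève (2024) later tuned it to improve inference on graphs with cycles.

A physical system that performs the cancellation by subtraction will never have exactly $\alpha=1$. How accurate does it have to be? On a fixed tree, a small enough error is harmless. What matters is whether the tolerable error vanishes as the tree grows. One may also hope to gain by subtracting too much, or by letting errors of opposite signs compensate.

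We answer these questions for Ising models, requiring stability for every external input. Take a hierarchy with $q$ children per node, depth $L$ and edge correlation $\theta$. If $q\theta^2<1$, a fixed error is tolerated at every depth. If $q\theta^2>1$, the tolerable error is of order $(q\theta^2)^{-L}$ for every pattern of signs. The dividing line is the Kesten–Stigum threshold, which differs from the uniqueness threshold $q\theta=1$ of the Ising model.

Sections 2–4 give the setting, define the tolerance and review earlier work. Section 5 contains the results for general trees, and Section 6 applies them to hierarchies. The longer proofs are in the Appendices.

## 2 Background

### 2.1 Ising models on trees

Let $T$ be a finite tree with $n\ge2$ nodes and maximum degree at most $d$. We consider

$$p(\mathbf x)\propto\exp\Big(\sum_{(i,j)}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x_i=\pm1,$$

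with nonzero couplings. The vector $\mathbf h$ is the *input*. By flipping spins we may assume $J_{ij}>0$, and we put $\theta_{ij}=\tanh J_{ij}$.

At $\mathbf h=0$, the covariance $\chi_{uv}$ of $x_u$ and $x_v$ is the product of $\theta$ along the path from $u$ to $v$. For $w>0$ define

$$\chi_{uv}(w)=w^{\operatorname{dist}(u,v)}\chi_{uv},\qquad \Lambda(w)=\lambda_{\max}(\chi(w)),\qquad \Lambda=\Lambda(1)>1 .$$

### 2.2 Circular Belief Propagation

We keep only the loop correction factors $\alpha_{ij}\in\mathbb R$, and set the other parameters $(\kappa,\beta,\gamma)$ of Bouttier et al. (2024) to 1. All messages are updated in parallel by the map $F$ given by

$$M^{\rm new}_{i\to j}=f_{ij}(y_{i\to j}),\qquad y_{i\to j}=B_i-\alpha_{ij}M_{j\to i},\qquad B_i=h_i+\sum_{u\in\mathcal N(i)}M_{u\to i}. \tag{1}$$

Here $f_{ij}(y)=\operatorname{arctanh}(\theta_{ij}\tanh y)$. This function is odd and bounded by $J_{ij}$. Its derivative lies in $(0,\theta_{ij}]$, equals $\theta_{ij}$ only at 0, and vanishes at infinity. The belief $b_i=(1+\tanh B_i)/2$ estimates $p_i=p(x_i=1)$.

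We call $\delta_{ij}=1-\alpha_{ij}$ the *error* on the edge $(i,j)$, so that BP is the case $\delta=0$. The Jacobian $A$ of $F$ acts by

$$(Am)_{i\to j}=s_{i\to j}\Big(\sum_{u\in\mathcal N(i)\setminus j}m_{u\to i}+\delta_{ij}m_{j\to i}\Big), \tag{2}$$

with slopes $s_{i\to j}=f_{ij}'(y_{i\to j})$. We write $A_\varepsilon$ for the matrix (2) with $s_{i\to j}=\theta_{ij}$ and $\delta_{ij}=\varepsilon$ on all edges, and $\rho$ for the spectral radius. On a tree, $A_0$ is nilpotent.

## 3 Tolerance to circularity

### 3.1 Definition

We say that CBP is *convergent* if, for every input, the messages tend to a single fixed point, uniformly over the initial messages. A fixed point is *unstable* if its Jacobian has an eigenvalue of modulus larger than 1. Uniform convergence implies Lyapunov stability, so an unstable fixed point for one input rules out convergence.

The *tolerance* of the tree is

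$$\varepsilon^\star=\sup\{\varepsilon:\ \text{CBP is convergent whenever }\max|\delta_{ij}|\le\varepsilon\}.$$

### 3.2 Interpretation of the tolerance

Under BP, a perturbation travels away from its source and disappears at the leaves. Under CBP, each edge reflects a fraction $\delta_{ij}$ of it. An echo from distance $k$ is attenuated by $\theta^k$ on the way out and again on the way back. With $q^k$ reflecting edges, the total echo is about $\delta(q\theta^2)^k$.

This picture suggests the threshold but does not prove it. Echoes are reflected again and may cancel, and an unstable eigenvalue need not be real. Theorem 5.2 deals with both difficulties.

## 4 Related work

### 4.1 Convergence of Circular BP and of reweighted BP

The closest result is the sufficient condition of Bouttier et al. (2024), adapted from Mooij and Kappen (2007). For errors of size $\varepsilon$ it amounts to $\rho(A_\varepsilon)<1$. We evaluate this condition on trees and show that it is sharp for uniform $\alpha<1$. Because it takes absolute values, it cannot tell what other signs achieve. We prove a necessary condition for all signs, and a larger convergence region for $\alpha>1$. Circularity has also been used to model bistable perception (Leptourgos et al., 2020).

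For reweighted BP, Roosta et al. (2008) and Liu et al. (2020) give sufficient conditions of the same kind, and the former also characterize some homogeneous models. Lindberg et al. (2018) solve the linear case of equality constraints, on regular graphs and, at the BP weights, on trees. Their critical weight $2/d$ corresponds to the value $\alpha=d/2$ in Theorem 5.6. On graphs with cycles, BP itself can be unstable for every damping; Watanabe (2026) gives a Gaussian example. Ihler et al. (2005) study bounded message errors, and Jain et al. (2019) study messages with few bits. These errors create no feedback on a tree.

### 4.2 Link to phase transitions and zeros of polynomials

The threshold $q\theta^2=1$ of Kesten and Stigum (1966) governs reconstruction on trees (Evans et al., 2000) and the relaxation of Glauber dynamics (Berger et al., 2005). The eigenvalue $\Lambda$ is the zero-field case of the quantity controlled by spectral independence (Anari et al., 2020). Square roots of growth rates also appear in the non-backtracking spectra of infinite covering trees (Angel et al., 2015) and of graphs with cycles (McKenzie, 2026). On a finite tree that spectrum is $\{0\}$.

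Our necessary condition borrows an idea from the study of partition functions: absence of complex zeros bounds Taylor coefficients, and hence correlations (Regts, 2023; see also Chen et al., 2021). We apply it to the characteristic polynomial of the Jacobian. The circle in Theorem 5.4 is analogous to Jentzsch's theorem on the zeros of partial sums, and to the spectrum of a perturbed Jordan block (Trefethen and Embree, 2005).

## 5 Convergence properties of Circular BP on trees

### 5.1 The tolerance of a tree

**Theorem 5.1.** *Let $0<\varepsilon<1$.*

*(a) If $\varepsilon\,\Lambda(1-\varepsilon)<1$, then CBP is convergent whenever $\max|\delta_{ij}|\le\varepsilon$.*

*(b) If $\varepsilon\,\Lambda(1-\varepsilon)>1$, then CBP with $\alpha\equiv1-\varepsilon$ and $\mathbf h=0$ has at least three fixed points.*

*(c) We always have $\varepsilon^\star>1/\Lambda$. If $\Lambda\ge8$, then $\varepsilon^\star\le2/(\Lambda-2)$.*

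*(d) If $\max|\delta_{ij}|\le\varepsilon$, every fixed point satisfies*

$$\frac1n\sum_i(b_i-p_i)^2\le\frac d2\,(\max J_{ij})^2\,(\varepsilon/\varepsilon^\star)^2 .$$

The constants 1 and 2 in (c) are optimal. On a star, $\Lambda(w)\ge w^2\Lambda$ for $w\le1$, so $\varepsilon^\star\Lambda\to1$ as the degree grows at fixed $\theta$. On a long path with $\theta>1/2$, we have $\Lambda(w)\to(1+w\theta)/(1-w\theta)$, so $\varepsilon^\star\Lambda\to1+\theta$.

### 5.2 Errors of arbitrary signs

Let $\Omega\subset\mathbb C$ be a bounded simply connected domain containing 0. Its conformal radius is $|\varphi'(0)|$, where $\varphi$ maps the unit disc conformally onto $\Omega$ and fixes 0. We call $\Omega$ *free* if $\det(I-zA)\neq0$ for all $z\in\Omega$ and all Jacobians $A$ at fixed points, for all inputs. The unit disc is free exactly when no input has an unstable fixed point.

**Theorem 5.2 (echo inequality).** *Suppose that $|\delta_{ij}|\ge\varepsilon>0$ on every edge, and that a domain of conformal radius $r$ is free. Let $U$ and $V$ be sets of nodes at distances $k\ge0$ and $\ell\ge1$ from a node $c$. Assume that $V$ lies in one component of $T-c$, and that $U$ either equals $\{c\}$ or lies in another component. Then*

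$$\varepsilon^2\sum_{u\in U,\,v\in V}\chi_{uv}^2\le640\,r^{-2(k+\ell)} .$$

Appendices A and B prove Theorems 5.1 and 5.2. The echo inequality shows that errors much larger than $1/\Lambda$ fail however they are arranged.

**Theorem 5.3.** *Let $T$ be a rooted tree of depth $L$. If*

$$\min|\delta_{ij}|>\frac{26\,d\,(L+1)^2}{\Lambda-1},$$

*then CBP has an unstable fixed point for some input.*

*Proof.* Write $\chi=\sum_{k,\ell=0}^LX^{k\ell}$, where $X^{k\ell}$ keeps the entries $(u,v)$ whose last common ancestor $c$ is $k$ levels above $u$ and $\ell$ levels above $v$. Then $X^{00}=I$. Different ancestors $c$ use disjoint rows and disjoint columns of $X^{k\ell}$. Hence $\|X^{k\ell}\|$ is at most the largest Frobenius norm of the block of a single ancestor.

Suppose the unit disc is free, and put $\varepsilon=\min|\delta_{ij}|$. For $(k,\ell)\ne(0,0)$, a block or its transpose consists of at most $d^2$ rectangles $U\times V$ as in Theorem 5.2. So $\|X^{k\ell}\|\le d\sqrt{640}/\varepsilon$. Summing gives $\Lambda-1\le26d(L+1)^2/\varepsilon$, a contradiction. ∎

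The same decomposition bounds $\Lambda(w)$. Suppose that, for every node $c$, the sum of $\chi_{cv}^2$ over its descendants $v$ at distance $k$ is at most $W_k$. Then $\|X^{k\ell}\|\le\sqrt{W_kW_\ell}$, so

$$\Lambda(w)\le\Big(\sum_{k=0}^Lw^k\sqrt{W_k}\Big)^2. \tag{3}$$

### 5.3 The Kesten–Stigum threshold

Now fix an infinite tree of maximum degree $d$, with arbitrary couplings and errors, and run CBP on its finite subtrees. Put

$$W_k=\sup_c\sum_{v:\operatorname{dist}(c,v)=k}\chi_{cv}^2,\qquad\Gamma=\lim_{k\to\infty}W_k^{1/k}.$$

Since $W_{k+\ell}\le W_kW_\ell$, the limit exists and $W_k\ge\Gamma^k$. On the regular tree with uniform couplings, $\Gamma=(d-1)\theta^2$.

**Theorem 5.4.**

*(a) If $\Gamma<1$, the tolerances of all finite subtrees are bounded below by a positive constant.*

*(b) If $\Gamma>1$ and $\inf|\delta_{ij}|>0$, there is a ball such that every finite subtree containing it has an unstable fixed point for some input.*

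*(c) Let $\Gamma>0$ and $\eta>0$. There is $\varepsilon_0>0$ such that the following holds whenever $0<\inf|\delta_{ij}|\le\sup|\delta_{ij}|\le\varepsilon_0$. Let $\Sigma$ be the set of Jacobian eigenvalues at fixed points, over all finite subtrees and all inputs. Then $\Sigma$ lies in the disc $|\mu|\le\sqrt\Gamma+\eta$, and every point of the circle $|\mu|=\sqrt\Gamma$ is at distance less than $\eta$ from $\Sigma$.*

For BP itself, $\Sigma=\{0\}$. An arbitrarily small circularity therefore spreads the spectrum out to the whole circle of radius $\sqrt\Gamma$.

*Proof.* Part (a) follows from (3) and Theorem 5.1(c).

Put $\varepsilon=\inf|\delta_{ij}|$. Suppose a finite subtree contains the ball of radius $\ell$ around $c$ and has a free domain of conformal radius $r$. Applying Theorem 5.2 with $U=\{c\}$ to each branch at $c$ gives

$$\varepsilon^2\sum_{v:\operatorname{dist}(c,v)=\ell}\chi_{cv}^2\le640\,d\,r^{-2\ell}. \tag{4}$$

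If $\Gamma>1$, this fails with $r=1$ for some $c$ and $\ell$, which proves (b).

For (c), let $R=\Gamma^{-1/2}$, and write $D(a,s)$ for the open disc of center $a$ and radius $s$. Choose $\eta'\in(0,R/2)$ such that $|1/z-1/R|<\eta$ on $D(R,2\eta')$. By the Schwarz lemma, $\Omega_0=D(0,R)\cup D(R,\eta')$ has conformal radius $R'>R$. Choose $t<1$ so close to 1 that

$$tR'>R,\qquad tD(R,\eta')\subset D(R,2\eta'),\qquad 1/(tR)\le1/R+\eta .$$

By (3), $\Lambda(tR)$ is at most a constant $C>1$ on all finite subtrees. Set $\varepsilon_0=1/C$. Lemma A.1, applied to the weights $tR\theta_{ij}$, gives $\rho(A_{\varepsilon_0})<1/(tR)$. Every Jacobian is bounded entrywise in modulus by $A_{\varepsilon_0}$. This proves the first claim and shows that $D(0,tR)$ is free.

Suppose that $\Sigma$ misses $D(e^{-\mathrm i\omega}/R,\eta)$ for some angle $\omega$. Then $te^{\mathrm i\omega}\Omega_0$ is free for every finite subtree. Inequality (4) gives $\varepsilon^2W_\ell\le640d(tR')^{-2\ell}$ for all $\ell$. This contradicts $W_\ell\ge R^{-2\ell}$. ∎

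**Corollary 5.5.** *Let $\Gamma>1$, let $\inf|\delta_{ij}|>0$, and let $\sup|\delta_{ij}|$ be small enough. Then some finite subtree and input have a fixed point that is unstable for every damped iteration $M\mapsto\tau M+(1-\tau)F(M)$, $0\le\tau<1$. If also $1<\alpha_{ij}\le1/\theta_{ij}$ on every edge, it is the only fixed point.*

*Proof.* Part (c) with $\eta=\sqrt\Gamma-1$ gives an eigenvalue $\mu$ with real part larger than 1. The same is then true of $\tau+(1-\tau)\mu$. Uniqueness is Lemma A.2. ∎

### 5.4 The exact convergence region

**Theorem 5.6.** *Let $d\ge3$, and give all edges the same $\theta\in(0,1)$ and the same $\alpha\ne1$. CBP is convergent on every finite tree of maximum degree at most $d$ if and only if $\theta\,\Phi(\alpha)\le1$, where*

$$\Phi(\alpha)=\begin{cases}\sqrt{d-1}+\sqrt{(1-\alpha)(d-1-\alpha)},&\alpha<1,\\[2pt] \sqrt{\alpha(d-\alpha)},&1<\alpha\le d/2,\\[2pt] \alpha,&\alpha\ge d/2.\end{cases}$$

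The proof is in Appendix C. From both sides of $\alpha=1$, the critical value of $\theta$ tends to $1/\sqrt{d-1}$, although BP itself converges for every $\theta$. The region is asymmetric, so subtracting too much is safer than subtracting too little. For $d=4$ and $\alpha=2$, the criterion $\rho(A_{|\delta|})<1$ covers all these trees only up to $\theta=1/(2\sqrt3)$. The true threshold is $1/2$.

## 6 Application to hierarchical networks

**Corollary 6.1.** *Consider the complete $q$-ary tree of depth $L\ge1$, with uniform $\theta$ and $\Gamma=q\theta^2>1$.*

- *If $\max|\delta_{ij}|\le(1-\Gamma^{-1/2})^2\,\Gamma^{-L}$, then CBP is convergent.*
- *If $\min|\delta_{ij}|\ge26\,q\,\Gamma^{-L}$, then some input has an unstable fixed point.*

*Proof.* Inequality (3) with $W_k=\Gamma^k$ gives $\Lambda\le\Gamma^L/(1-\Gamma^{-1/2})^2$, and Theorem 5.1(c) gives the first claim. For the second, let $U$ and $V$ be the leaves below two different children of the root. Then $\sum\chi_{uv}^2=\Gamma^{2L}/q^2$, so Theorem 5.2 shows that the unit disc is not free. ∎

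As an example, take $q=10$, $\theta=0.7$ and $L=5$. Testing $\chi$ on the indicator of the leaves gives $\Lambda\ge\Gamma^L>2800$. By Theorem 5.1, the value $\alpha=0.999$ already sustains nonzero messages without any input. With $\theta=0.3$, we have $\Gamma<1$, and a single positive tolerance serves all depths.

## 7 Discussions and conclusion

The precision that BP needs on a tree is set by an equilibrium property of the model, the top eigenvalue of its covariance matrix. This eigenvalue stays bounded below the Kesten–Stigum threshold. In a hierarchy above the threshold, it grows exponentially with depth.

**Scope of the results.** The instability statements concern the worst input. They do not describe typical inputs or one prescribed initialization. Multiple fixed points affect every update schedule, whereas our other negative results concern parallel updates. We leave open the case $\Gamma=1$ for irregular trees, and non-binary variables.

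**Inference in the brain.** In the circular inference model, $\alpha$ measures the balance between inhibition and excitation. On a regular hierarchy, the leaves retain information about the root at every depth exactly when $q\theta^2>1$. These are also the hierarchies in which the balance must be exponentially precise.

**Machine learning research.** One might expect a learned correction factor to be harmless on the tree-like parts of a graph. It need not be: Theorem 5.3 remains true when $T$ is an induced subgraph of a graph with cycles (Appendix B.4). Stability for all inputs thus limits the corrections that can be used on any large, strongly coupled induced tree.

## References

N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

O. Angel, J. Friedman and S. Hoory. The non-backtracking spectrum of the universal cover of a graph. *Trans. Amer. Math. Soc.*, 367, 2015.

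N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 131, 2005.

V. Bouttier, R. Jardri and S. Denève. Circular Belief Propagation for approximate probabilistic inference. arXiv:2403.12106, 2024.

Z. Chen, K. Liu and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. *FOCS*, 2021.

W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10, 2000.

T. Homma. A theorem on continuous functions. *Kōdai Math. Sem. Rep.*, 4, 1952.

A. Ihler, J. Fisher and A. Willsky. Loopy belief propagation: convergence and effects of message errors. *J. Mach. Learn. Res.*, 6, 2005.

V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. arXiv:1905.10031, 2019.

R. Jardri and S. Denève. Circular inferences in schizophrenia. *Brain*, 136, 2013.

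H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 37, 1966.

P. Leptourgos, V. Bouttier, R. Jardri and S. Denève. A functional theory of bistable perception based on dynamical circular inference. *PLoS Comput. Biol.*, 16, 2020.

C. Lindberg, J. Hendrickx and H. Wymeersch. Optimizing reweighted belief propagation for distributed likelihood fusion problems. arXiv:1801.09281, 2018.

D. Liu, M. T. Vu, Z. Li and L. Rasmussen. α belief propagation for approximate inference. arXiv:2006.15363, 2020.

T. McKenzie. An Alon–Boppana bound for the non-backtracking operator. arXiv:2609.17529, 2026.

J. Mooij and H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inform. Theory*, 53, 2007.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

G. Regts. Absence of zeros implies strong spatial mixing. arXiv:2111.04809, 2023.

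T. Roosta, M. Wainwright and S. Sastry. Convergence analysis of reweighted sum-product algorithms. *IEEE Trans. Signal Process.*, 56, 2008.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra.* Princeton University Press, 2005.

Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

# Appendices

## A The tolerance of a tree – Full proofs

### A.1 From messages to covariances

**Lemma A.1.** *For arbitrary positive weights $\theta_{ij}$ and $0<\varepsilon<1$, the numbers $\rho(A_\varepsilon)-1$ and $\varepsilon\,\Lambda(1-\varepsilon)-1$ have the same sign.*

*Proof.* Let $w=1-\varepsilon$ and $\lambda=\Lambda(w)$. Let $\xi>0$ be the unit Perron vector of $\chi(w)$. Define

$$m_{i\to j}=\sum_u\chi_{uj}(w)\,\xi_u>0,$$

where $u$ runs over the nodes on the side of $i$ of the edge $(i,j)$. The eigenvalue equation gives

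$$\sum_{u\in\mathcal N(i)}m_{u\to i}=(\lambda-1)\xi_i,\qquad m_{i\to j}=w\theta_{ij}(\lambda\xi_i-m_{j\to i}).$$

Therefore

$$(A_\varepsilon m)_{i\to j}=\theta_{ij}\big((\lambda-1)\xi_i-w\,m_{j\to i}\big)=m_{i\to j}+\theta_{ij}(\varepsilon\lambda-1)\xi_i .$$

The matrix $A_\varepsilon$ is nonnegative and irreducible. Pairing this identity with its positive left Perron vector proves the lemma. ∎

### A.2 Proof of Theorem 5.1

**Parts (a) and (b).** If $\max|\delta_{ij}|\le\varepsilon$, then $|F(M)-F(M')|\le A_\varepsilon|M-M'|$ entrywise. When $\rho(A_\varepsilon)<1$, a power of $F$ is a contraction. Since $F$ has bounded range, CBP is convergent. This step is the criterion of Bouttier et al. (2024).

Now let $\rho(A_\varepsilon)>1$, $\delta\equiv\varepsilon$ and $\mathbf h=0$. The map $F$ is odd and order preserving, and its Jacobian at 0 is $A_\varepsilon$. If $m$ is the Perron vector of $A_\varepsilon$, then $F(tm)\ge tm$ for small $t>0$. The iterates of $tm$ increase to a positive fixed point $M$. The points $0$ and $-M$ are also fixed.

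Lemma A.1 now gives (a) and (b). The two arguments above hold for every $\varepsilon>0$, and $\rho(A_\varepsilon)$ increases continuously and strictly from 0 to $\infty$. So $\varepsilon^\star$ is the unique solution of $\rho(A_\varepsilon)=1$.

**Part (c).** The function $\Lambda(w)$ is strictly increasing. Hence $\varepsilon=1/\Lambda$ satisfies $\varepsilon\,\Lambda(1-\varepsilon)<1$, and $\varepsilon^\star>1/\Lambda$.

For the upper bound, keep the notation of Lemma A.1. Root the tree and let $i'$ be the parent of $i$. Differentiate the simple eigenvalue $\Lambda(w)$, and count each pair $(u,v)$ once for each edge that separates it:

$$w\Lambda'(w)=\sum_{u,v}\operatorname{dist}(u,v)\chi_{uv}(w)\xi_u\xi_v=2\sum_{i\ne\text{root}}(\lambda\xi_i-m_{i'\to i})\,m_{i'\to i}\le\frac{\lambda^2}2 .$$

Integrating from $w$ to 1 gives

$$\frac1{\Lambda(w)}\le\frac1\Lambda+\frac12\log\frac1w .$$

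Take $\varepsilon=2/(\Lambda-2)\le1/3$, so that $1/\Lambda=\varepsilon/(2+2\varepsilon)$. Then

$$\frac1{\Lambda(1-\varepsilon)}<\frac12\Big(\varepsilon-\frac{\varepsilon^2}{1+\varepsilon}\Big)+\frac12\Big(\varepsilon+\frac{\varepsilon^2}{2(1-\varepsilon)}\Big)\le\varepsilon .$$

By (b), $\varepsilon^\star\le\varepsilon$.

**Part (d).** Let $M$ be a fixed point of CBP, and let $\Delta$ be its difference from the fixed point of BP. Entrywise,

$$|\Delta|\le A_0|\Delta|+\varepsilon(A_1-A_0)|M|.$$

Since $A_0$ is nonnegative and nilpotent, $|\Delta|\le\varepsilon K|M|$, where $K=(I-A_0)^{-1}(A_1-A_0)$.

An entry of $K$ is nonzero exactly when its two directed edges point outward at the two ends of a path. It then equals the product of $\theta$ along that path. So $K$ is symmetric. The Perron vector of $A_{\varepsilon^\star}$ is a positive eigenvector of $K$ with eigenvalue $1/\varepsilon^\star$, and hence $\|K\|=1/\varepsilon^\star$. It follows that

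$$\|\Delta\|_2^2\le2n(\max J_{ij})^2(\varepsilon/\varepsilon^\star)^2.$$

BP is exact, and $b_i$ is a $\frac12$-Lipschitz function of $B_i$. So $\sum_i(b_i-p_i)^2\le\frac d4\|\Delta\|_2^2$. ∎

### A.3 Uniqueness when too much is subtracted

**Lemma A.2.** *If $1\le\alpha_{ij}\le1/\theta_{ij}$ on every edge, each input has at most one fixed point.*

*Proof.* By the mean value theorem, the difference $m$ of two fixed points satisfies $m=Am$, where $A$ has the form (2) with slopes in $(0,\theta_{ij}]$. Put $D_i=\sum_um_{u\to i}$. We show, from the leaves upward, that $m_{i\to i'}=-c_iD_{i'}$ for some $c_i\ge0$.

If this holds for the children of $i$, then $D_i=t\,m_{i'\to i}$ for some $t\in(0,1]$. With $\alpha=\alpha_{ii'}$, we get

$$m_{i\to i'}=-a\,(D_{i'}-\alpha m_{i\to i'}),\qquad a=s_{i\to i'}s_{i'\to i}(\alpha-t)\ge0 .$$

Since $a\alpha<\theta_{ii'}^2\alpha^2\le1$, the claim holds with $c_i=a/(1-a\alpha)$.

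At the root the claim forces $D=0$. Moving down the tree, $D_{i'}=0$ gives successively $m_{i\to i'}=0$, $m_{i'\to i}=0$ and $D_i=0$. ∎

## B The echo inequality – Full proof

We use the inputs to isolate a subtree and then disconnect it gradually at $c$. During this deformation, the argument of $\det(I-zA)$ changes by a bounded amount. This bounds a Taylor coefficient that equals the total echo between $U$ and $V$.

### B.1 Closed walks

For small $z$,

$$-\log\det(I-zA)=\sum_{N\ge1}\frac{z^N}N\operatorname{tr}A^N. \tag{5}$$

By (2), $\operatorname{tr}A^N$ is a sum over closed walks of length $N$ with a marked first step. The weight of a walk is the product of the slopes of its steps, times $\delta_{ij}$ for each immediate reversal on an edge $(i,j)$. Reversals are counted cyclically.

A closed walk on a tree crosses each edge equally often in the two directions. So the determinant depends on the slopes only through the *gains*

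$$g_{ij}=s_{i\to j}s_{j\to i}/\theta_{ij}^2\in[0,1].$$

We write it as $P(z;g)$. Each slope multiplies one row of $A$, so $P$ is affine in each gain. Also $P(0;g)=1$.

Let $\mathcal G$ be the closure of the set of gain vectors of fixed points, over all inputs. If $\Omega$ is free, Hurwitz's theorem shows that $P\ne0$ on $\Omega\times\mathcal G$. There, $\log P(z;g)=\int_0^z\partial_zP/P$ is holomorphic in $z$ and jointly continuous.

For a subgraph $S$, let $\mathbf 1_S$ be the gain vector equal to 1 on the edges of $S$ and 0 elsewhere. If $S$ has no edge, then $P(z;\mathbf 1_S)=1$.

### B.2 Controlling the gains with the inputs

We use the mountain climbing theorem (Homma, 1952). Let $\phi_1,\phi_2$ be continuous maps of $[0,1]$ into itself that fix 0 and 1 and are constant on no interval. The theorem provides continuous maps $\gamma_1,\gamma_2$ of $[0,1]$ into itself, fixing 0 and 1, with $\phi_1\circ\gamma_1=\phi_2\circ\gamma_2$.

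**Lemma B.1.** *Let $S$ be a subtree, and let $c$ have degree 1 or 2 in $S$. Then $\mathcal G$ contains a continuous path from $\mathbf 1_S$ to $\mathbf 1_{S-c}$ along which only the gains of the edges of $S$ at $c$ vary.*

*Proof.* Suppose that numbers $B_i$ and $y_{i\to j}$ satisfy

$$y_{i\to j}+\alpha_{ij}f_{ij}(y_{j\to i})=B_i\quad\text{on every directed edge.} \tag{6}$$

Then $M_{i\to j}=f_{ij}(y_{i\to j})$ is a fixed point for the input $h_i=B_i-\sum_uM_{u\to i}$.

Any solution of (6) on $S$ extends to $T$. Give all other nodes a large value $B_i=H$. On each remaining edge, the two equations (6) have a solution, because $y\mapsto y+\alpha f(B_j-\alpha f(y))$ maps $\mathbb R$ onto $\mathbb R$. Such an edge has an endpoint $i$ outside $S$, and $y_{i\to j}\ge H-|\alpha_{ij}|J_{ij}$. Its gain therefore tends to 0 as $H\to\infty$. It remains to solve (6) on $S$.

Set $B=0$ and $y=0$ on $S-c$. For each neighbor $a$ of $c$ in $S$, choose a real number $t_a$ and put

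$$y_{c\to a}=t_a,\qquad y_{a\to c}=-\alpha_{ca}f_{ca}(t_a).$$

Then (6) holds at every node except possibly $c$, where it reads

$$B_c=\phi_a(t_a),\qquad\phi_a(t)=t-\alpha_{ca}f_{ca}\big(\alpha_{ca}f_{ca}(t)\big).$$

The gain of $(c,a)$ is an even continuous function of $t_a$. It equals 1 at 0 and tends to 0 at infinity.

If $c$ has one neighbor, let $t_a$ run from 0 to $\infty$. If it has two, label them 1 and 2. Each $\phi_a$ is odd and analytic, and $\phi_a(t)-t$ is bounded. So the mountain climbing theorem applies to $|\phi_1|$ and $|\phi_2|$ on the compactified interval $[0,\infty]$. It gives a path $(t_1,t_2)$ from $(0,0)$ to $(\infty,\infty)$ with $|\phi_1(t_1)|=|\phi_2(t_2)|$.

Stop this path when it first reaches $(\infty,\infty)$. At each earlier point, changing the sign of $t_2$ if necessary solves (6) and leaves the gains unchanged. The endpoint lies in $\mathcal G$ because $\mathcal G$ is closed. ∎

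**Lemma B.2.** *In the setting of Lemma B.1, if $\Omega$ is free and $z\in\Omega$, then*

$$\big|\operatorname{Im}\big(\log P(z;\mathbf 1_S)-\log P(z;\mathbf 1_{S-c})\big)\big|\le10\pi .$$

*Proof.* If one gain varies, $P$ moves along a line segment that avoids 0. Its argument changes by less than $\pi$.

If two gains vary, $P$ is a complex function $Q(g_1,g_2)$, affine in each real variable. The path of Lemma B.1 joins opposite corners of $[0,1]^2$, and its image contains a simple arc with the same endpoints. Since $\log P$ is continuous on $\mathcal G$, the quantity to bound is the change of $\arg Q$ along this arc.

Adding a small constant to $Q$ alters this change arbitrarily little. By Sard's theorem, we may thus assume that 0 is a regular value of $Q:\mathbb R^2\to\mathbb C$, and that $Q\ne0$ on the boundary of the square. The real and imaginary parts of $Q$ have degree at most 2. By Bézout's theorem, $Q$ has at most four zeros, each of index $\pm1$.

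Close the arc with two sides of the square. Pushing these sides out of the square, with their two ends fixed, produces a Jordan curve. So the loop winds at most once around each zero inside the square, and it does not wind around the others. Hence $\arg Q$ changes by at most $8\pi$ around the loop. Each of the two sides contributes less than $\pi$, since $Q$ is affine on it. ∎

### B.3 Proof of Theorem 5.2

We may assume that $U$ and $V$ are nonempty. Let $S$ be the subtree spanned by $U\cup V$. Its leaves are the nodes of $U\cup V$, and $c$ has degree 1 or 2 in $S$. For a leaf $u$, let $\delta_u$ be the error on its edge in $S$. Define on $\Omega$

$$\Psi(z)=-\log P(z;\mathbf 1_S)+\log P(z;\mathbf 1_{S-U})+\log P(z;\mathbf 1_{S-V})-\log P(z;\mathbf 1_{S-U-V}).$$

By (5) and inclusion–exclusion, $\Psi$ sums the closed walks in $S$ that visit both $U$ and $V$. The shortest are the round trips between some $u\in U$ and some $v\in V$. Such a trip has length $2(k+\ell)$, weight $\delta_u\delta_v\chi_{uv}^2$, and $2(k+\ell)$ possible first steps. Hence

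$$\Psi(z)=z^{2(k+\ell)}\sum_{u\in U,\,v\in V}\delta_u\delta_v\chi_{uv}^2+\text{higher powers of }z. \tag{7}$$

Now delete $c$ from each of the four trees in the definition of $\Psi$. The alternating sum becomes zero, because no walk in $S-c$ visits both $U$ and $V$. Each deletion either removes no edge or is covered by Lemma B.2. Therefore $|\operatorname{Im}\Psi|\le40\pi$ on $\Omega$.

Let $\varphi$ map the unit disc conformally onto $\Omega$, fixing 0, and write $\Psi\circ\varphi=\sum_Na_Nz^N$. For $N\ge1$ and $0<t<1$,

$$\pi|a_N|t^N=\Big|\int_0^{2\pi}\operatorname{Im}\Psi(\varphi(te^{\mathrm i\omega}))\,e^{-\mathrm iN\omega}\,d\omega\Big|\le40\pi\int_0^{2\pi}|\cos N\omega|\,d\omega=160\pi .$$

So $|a_N|\le160$. Taking $N=2(k+\ell)$ and using (7), we obtain

$$\Big|\sum_{u\in U,\,v\in V}\delta_u\delta_v\chi_{uv}^2\Big|\le160\,r^{-2(k+\ell)} .$$

Finally, split $U$ by the sign of $\delta_u$ and $V$ by the sign of $\delta_v$. Apply the last bound to each of the at most four pairs of nonempty parts. Within a pair all terms have the same sign, and $|\delta_u\delta_v|\ge\varepsilon^2$. Adding the four bounds proves the theorem. ∎

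### B.4 Extension to graphs with cycles

Let $T$ be an induced subgraph of a finite graph, and suppose CBP on $T$ has an unstable fixed point. Extend it as in Lemma B.1, with $B_i=H$ outside $T$. As $H\to\infty$, the Jacobian rows of all messages sent by outside nodes tend to 0. Messages from $T$ to the outside enter only those rows. So $\det(I-zA)$ tends to its value on $T$, and the extended fixed point is unstable for large $H$.

## C The exact convergence region – Full proof

### C.1 Sufficiency

Put $q=d-1$. Root the tree at a leaf, so that every node has at most $q$ children. For $\sigma>0$, use the norm

$$\|M\|^2=\sum_{\text{downward}}M_{i\to j}^2+\sigma^2\sum_{\text{upward}}M_{i\to j}^2 .$$

We claim that, for a suitable $\sigma$, the linear part of the map $M\mapsto y$ in (1) has norm at most $\Phi(\alpha)$.

This map is a direct sum over nodes. The block of a node sends its incoming messages to its outgoing fields, and equals $\mathbf 1\mathbf 1^{\mathsf T}-\alpha I$ before rescaling. Every block is a submatrix of the block of a node with a parent and $q$ children, so it suffices to bound that one.

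If $\alpha\ge d/2$, take $\sigma=1$. The block is symmetric with eigenvalues $d-\alpha$ and $-\alpha$, so its norm is $\alpha$.

If $\alpha<d/2$, take

$$\sigma^2=\frac{q-\alpha}{|1-\alpha|},\qquad a=\sqrt{|1-\alpha|(q-\alpha)}.$$

Consider first the vectors that are constant over the children. In orthonormal coordinates (parent, children), the block acts on them by

$$\begin{pmatrix}\sigma(1-\alpha)&\sqrt q\\ \sqrt q&(q-\alpha)/\sigma\end{pmatrix}=\begin{pmatrix}\pm a&\sqrt q\\ \sqrt q&a\end{pmatrix},$$

where $\pm$ is the sign of $1-\alpha$. For $\alpha<1$, this matrix has norm $\sqrt q+a=\Phi(\alpha)$. For $\alpha>1$, it is an orthogonal matrix multiplied by $\sqrt{q+a^2}=\sqrt{\alpha(d-\alpha)}=\Phi(\alpha)$.

On the orthogonal complement, the block is multiplication by $-\alpha/\sigma$. For $\alpha<1$, we have $|\alpha|/\sigma=|\alpha|a/(q-\alpha)\le a$. For $1<\alpha<d/2$, we have $\sigma\ge1$ and $\alpha\le\sqrt{\alpha(d-\alpha)}$. This proves the claim.

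Since $|f(y)-f(y')|<\theta|y-y'|$ for $y\ne y'$, the condition $\theta\Phi(\alpha)\le1$ gives

$$\|F(M)-F(M')\|<\|M-M'\|\qquad\text{for }M\ne M'.$$

The map $F$ takes values in a compact cube, so it has a fixed point, which is unique. By compactness, the distance of every orbit to this point decreases to 0. Dini's theorem makes the convergence uniform.

### C.2 Necessity

Let $q$ now be any integer with $1\le q\le d-1$. Attach a leaf $c$ to the root $v$ of the complete $q$-ary tree of depth $L$. Let $E_L(z)$ be the generating function of the walks that start with $c\to v$ and end at their first return to $c$. Each step has weight $z\theta$, and each immediate reversal has weight $\delta=1-\alpha$.

Give the edge $(c,v)$ gain $g$ and all other edges gain 1. The Schur complement at the index $c\to v$ gives

$$P(z;g)=P(z;0)\,\big(1-g\,\delta\,E_L(z)\big).$$

Suppose that CBP is convergent on all these trees. The unit disc is then free, and by Lemma B.1, $P(z;g)\ne0$ for all $|z|<1$ and $g\in[0,1]$. So $\delta E_L$ is holomorphic on the unit disc, vanishes at 0, and omits the ray $[1,\infty)$. By Montel's theorem, the functions $E_L$ form a normal family. Each of their Taylor coefficients is eventually constant in $L$. Hence the generating function $E$ of the infinite $q$-ary tree is holomorphic on the unit disc.

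After its first step, a walk either turns back at once or makes one or more excursions below $v$. There are $q$ choices for the first excursion. The choices for each later one have total weight $q-1+\delta=q-\alpha$. With $\zeta=\theta^2z^2$, this gives

$$E=\zeta\Big(\delta+\frac{qE}{1-(q-\alpha)E}\Big).$$

Put $\nu=(1-\alpha)(q-\alpha)$. Clearing the denominator and completing the square yields

$$\big(2(q-\alpha)E-1+(q-\nu)\zeta\big)^2=\big(1-\zeta(\sqrt q+\sqrt\nu)^2\big)\big(1-\zeta(\sqrt q-\sqrt\nu)^2\big),$$

where $\sqrt\nu$ is imaginary if $\nu<0$. If $\nu\ne0$, the right side has a simple zero at $z=1/\big(\theta(\sqrt q+\sqrt\nu)\big)$. The square of a holomorphic function has no simple zero, so

$$\theta\,\big|\sqrt q+\sqrt\nu\big|\le1 .$$

For $\alpha\le d/2$ with $\alpha\ne1$, take $q=d-1$. Then $\nu\ne0$ and $|\sqrt q+\sqrt\nu|=\Phi(\alpha)$. For $\alpha>d/2$, take $q=1$. Then $\sqrt\nu=\alpha-1>0$, and the bound reads $\theta\alpha\le1$. This completes the proof of Theorem 5.6. ∎
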